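# An integral test for unbounded delays in the distributed computation of fixed points of ∞-nonexpansive maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the distributed relaxed iteration of an ∞-nonexpansive map of $R^d$ that has a fixed point, with nonsummable stepsizes bounded away from 1. On the time scale defined by the stepsizes, suppose that each component is updated at a positive rate, the total rate is at most $\kappa$, and the delays at time $t$ are at most $D(t)$, with $D(t)$ and $t-D(t)$ nondecreasing. The iterates are shown to converge to a fixed point if $\int^\infty e^{-\kappa D(t)}D(t)^{-1}dt=\infty$. When $d\ge2$ and all components are updated at rate $\kappa/d$, this condition is also necessary for convergence to hold for all maps, initial points and such delays.

**Keywords.** Distributed algorithm; ∞-nonexpansive map; unbounded delays; integral test; convergence to a fixed point.

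## 1. Introduction

Undiscounted dynamic programming and distributed averaging both lead to equations $x=F(x)$ in which $F:R^d\to R^d$ is nonexpansive in the ∞-norm but is not a contraction. Such an equation can be solved by the relaxed iteration
$$x_{n+1}=(1-a(n))x_n+a(n)F(x_n). \tag{1}$$
If the components are assigned to different processors, each processor works with old values of the other components. For an ∞-norm contraction it is enough that every old value eventually goes out of use [3]. For a nonexpansive map, long delays can sustain an oscillation forever. This paper studies how fast the delays may grow before this becomes possible.

Tseng, Bertsekas and Tsitsiklis [10] proved convergence for constant stepsize and bounded delays. Their maps need only be nonexpansive relative to the fixed points, but must meet further conditions, such as convexity of the fixed point set. Borkar [4] treated all ∞-nonexpansive maps with a fixed point. He used tapering stepsizes and a conditional moment bound on the delays, and obtained almost sure convergence to the *set* of fixed points. In his proof, and in later work on asynchronous stochastic approximation [5, 1], the hypotheses make the delays asymptotically negligible, so that the iterates follow an o.d.e. without delay. Redder, Ramaswamy and Karl [9] allow moments of arbitrarily small order, but still rely on the sum of the stepsizes over a delay interval tending to zero. Hannah and Yin [7] allow unbounded delays for maps that are nonexpansive in a Hilbert norm, with stepsizes fitted to the delays or to their law. For linear averaging, logarithmically growing communication intervals are known to be tolerable [8], while growing intervals can also destroy convergence [3, Chapter 7, Example 1.2].

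We allow the sum of the stepsizes over a delay interval to tend to infinity, and prove convergence to a *single* fixed point for every ∞-nonexpansive map that has one. The stepsizes need not taper. The condition on the delays is an integral test, which is exact when $d\ge 2$ and the components are updated at equal rates. The theorem of [4] follows from the case of a constant delay bound. Unlike [5, 1, 9], we allow only summable errors and not general martingale noise.

The results are stated in the rest of this section. Section 2 derives an inequality from a functional that compares the trajectory with its own past. Section 3 contains the proof of the main theorem, and Section 4 evaluates the test for the usual stepsizes.

Write $\|x\|=\max_i|x_i|$ and $I=\{1,\dots,d\}$. Let $\|F(x)-F(y)\|\le\|x-y\|$ for all $x,y$, and let $G=\{x\mid F(x)=x\}$ be nonempty. The stepsizes satisfy
$$a(n)>0,\qquad \sup_n a(n)<1,\qquad \sum_n a(n)=\infty .$$
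At step $n$ the components in a set $Y_n\subset I$ are updated, using delays $\tau_{ij}(n)\in\{0,\dots,n\}$. With $a_i(n)=a(n)1\{i\in Y_n\}$ and $X^i(n)=[X_j(n-\tau_{ij}(n))]_{j\in I}$, the algorithm is
$$X_i(n+1)=X_i(n)+a_i(n)\,[F_i(X^i(n))-X_i(n)]+\xi_i(n), \tag{2}$$
where the errors satisfy $\sum_n\|\xi(n)\|<\infty$. The algorithm of [4] has $\xi=0$ and $\tau_{ii}=0$.

Define the time scale and the work done on component $i$ by
$$t_n=-\sum_{k<n}\log(1-a(k)),\qquad h_i(k)=-\log(1-a_i(k)),\qquad H_i(m,n)=\sum_{m\le k<n}h_i(k).$$
Our assumptions concern a single trajectory and involve no probability.

**(B1)** There are $\alpha,\kappa,L>0$ such that for all $m\le n$,
$$H_i(m,n)\ge\alpha(t_n-t_m)-L\quad(i\in I),\qquad \sum_{i\in I}H_i(m,n)\le\kappa(t_n-t_m)+L .$$

**(B2)** There is a function $D:[0,\infty)\to(0,\infty)$, with $D(t)$ and $t-D(t)$ nondecreasing, such that for all $i,j,n$,
$$t_n-t_{n-\tau_{ij}(n)}\le D(t_n). \tag{3}$$

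Necessarily $\alpha\le1$ and $d\alpha\le\kappa$. The upper bound in (B1) always holds with $\kappa=\max_n|Y_n|$. We call the schedule *balanced* if (B1) holds with $\kappa=d\alpha$. For instance, $Y_n\equiv I$ is balanced with $\kappa=d$.

**Theorem 1.1.** *Let the stepsizes and the sets $Y_n$ satisfy* (B1), *and let $D$ be a function as in* (B2).

(a) *Suppose that*
$$\int_0^\infty \frac{e^{-\kappa D(t)}}{D(t)}\,dt=\infty. \tag{4}$$
*Then for every ∞-nonexpansive $F$ with $G\neq\emptyset$, every $X(0)$, all summable errors and all delays satisfying* (3), *$X(n)$ converges to a point of $G$. This remains true if* (3) *fails for $n$ in a set $E$ with $\sum_{n\in E}a(n)<\infty$.*

(b) *Suppose that $d\ge2$ and $\int_0^\infty e^{-d\alpha D(t)}D(t)^{-1}dt<\infty$. Then there are an ∞-nonexpansive $F$ with $G=\{0\}$, an initial point, and delays satisfying* (3) *and $\tau_{ii}=0$, for which* (2) *with $\xi=0$ gives $\liminf_n\|X(n)\|\ge1/2$.*

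*Thus, for a balanced schedule and $d\ge2$, condition* (4) *is necessary and sufficient for the conclusion of* (a).

The function $D(t)=\kappa^{-1}\log t$ satisfies (4), whereas $D(t)=\kappa^{-1}\log t+\varepsilon\log\log t$ does not, for any $\varepsilon>0$ (both formulas are meant for large $t$). For unbalanced schedules, (a) and (b) leave a gap between the constants $\kappa$ and $d\alpha$.

For random schedules and delays we obtain the following.

**Corollary 1.1.** *Let $\xi=0$, and let $a(n)\in(0,1)$ be deterministic and nonincreasing, with $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$. Let $\{Y_n\}$ be adapted to a filtration $\{\mathscr G_n\}$, with $|Y_n|\le\kappa$. Suppose that for some $N\ge1$ and $\lambda>0$,*
$$P(i\in Y_{n+1}\cup\dots\cup Y_{n+N}\mid\mathscr G_n)\ge\lambda\quad\text{a.s., for all } i,n. \tag{5}$$
*Suppose also that for some $D$ as in* (B2) *that satisfies* (4),
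$$\sum_n a(n)\,P\big(t_n-t_{n-\tau_{ij}(n)}>D(t_n)\big)<\infty\quad\text{for all } i,j. \tag{6}$$
*Then $X(n)$ converges a.s. to a point of $G$. The hypotheses of Theorem* 1.1 *of* [4] *imply these hypotheses with $D\equiv1$.*

## 2. An associated functional

In this section (B1) and (B2) hold. Enlarge $L$ so that $L\ge1$ and $t_{n+1}-t_n\le L$ for all $n$. Put $B=e^{2L}/\alpha$, so that
$$B\ge L+(L+1)/\alpha,\qquad \alpha B\ge3L+1. \tag{7}$$
Fix $z\in G$ and let
$$\eta(n)=\sum_{k\ge n}\|\xi(k)\|,\qquad b(n)=\|X(n)-z\|+\eta(n),\qquad R=b(0).$$

**Lemma 2.1.** (i) *$b(n)\le R$ for all $n$, whatever the delays.*

(ii) *Let $t\ge0$. If $b(m)\le c$ whenever $t-D(t)\le t_m\le t+L$, then $b(m)\le c$ whenever $t_m\ge t-D(t)$.*

*Proof.* Since $F$ is nonexpansive and $\eta$ is nonincreasing,
$$|F_i(X^i(n))-z_i|+\eta(n)\le\max_j b(n-\tau_{ij}(n)). \tag{8}$$
By (2), $b(n+1)$ is therefore at most the largest of $b(n)$ and the numbers $b(n-\tau_{ij}(n))$. This gives (i). If $t_{n+1}>t+L$, then $t_n>t$, and so $t_{n-\tau_{ij}(n)}\ge t_n-D(t_n)\ge t-D(t)$. Now (ii) follows by induction. □

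Let $\omega(n)$ be the diameter of the set $\{X(k)\mid t_n-D(t_n)-B\le t_k\le t_n\}$.

**Lemma 2.2.** *Let $t_n\ge B$, and let $m$ be the first index with $t_m\ge t_n-B$. Then*
$$\|F(X(n))-X(n)\|\le3\omega(n)+2\eta(m).$$
*If $t-D(t)\to\infty$ and $\liminf_n\omega(n)=0$, then $X(n)$ converges to a point of $G$.*

*Proof.* We have $t_n-t_m\ge B-L$, so $H_i(m,n)\ge1$ by (7). Put $f(k)=F_i(X(n))-X_i(k)$. Then
$$f(k+1)=(1-a_i(k))f(k)+a_i(k)[F_i(X(n))-F_i(X^i(k))]-\xi_i(k).$$
For $m\le k<n$ the bracket is at most $\omega(n)$ in absolute value. Hence $|f(n)|\le\frac12|f(m)|+\omega(n)+\eta(m)$. Since $|f(m)|\le|f(n)|+\omega(n)$, the first claim follows.

For the second, take a subsequence along which $\omega(n)\to0$ and $X(n)\to z'$. The first claim gives $z'\in G$. Apply Lemma 2.1(ii) with $z'$ in place of $z$ and $t=t_n-L$. For $t-D(t)\le t_k\le t_n$ we have
$$\|X(k)-z'\|+\eta(k)\le\|X(n)-z'\|+\omega(n)+\eta(k).$$
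Along the subsequence the right side tends to zero uniformly in these $k$, because $t-D(t)\to\infty$. So the whole sequence converges to $z'$. □

We must therefore study trajectories for which $\omega(n)$ stays away from zero. For $v>0$ define
$$\Phi_v(n)=\max_{s,s'\le n}\Big\{\|X(s')-X(s)\|+\eta(s)+\eta(s')+v\min(t_s,t_{s'})\Big\}.$$
This is nondecreasing in $n$, and
$$vt_n\le\Phi_v(n)\le vt_n+2R. \tag{9}$$
So $\Phi_v$ must grow at average rate $v$, for every $v$. We shall see that one update can contribute appreciably to this growth only for a limited range of $v$. To express this, let
$$g_i(n)=F_i(X^i(n))-X_i(n),\qquad J_i(n)=\big[(1-a_i(n))|g_i(n)|,\ |g_i(n)|\big].$$
If $g_i(n)\ne0$, then $\int_{J_i(n)}dx/x=h_i(n)$. Given a threshold $w>0$, define the *idle work* of component $i$ at step $n$ by
$$u_i(n)=h_i(n)-\int_{J_i(n)}\frac{dx}{\max(x,w)} .$$
Then
$$u_i(n)\ge0,\qquad h_i(n)-u_i(n)\le a_i(n)|g_i(n)|/w, \tag{10}$$
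and
$$u_i(n)=\int_{J_i(n)}\Big(\frac1x-\frac1w\Big)^+dx\qquad\text{if } g_i(n)\neq0. \tag{11}$$

This section's main result says that persistent oscillation leaves little room for idle work.

**Theorem 2.1.** *Let $m\le n$, $\Delta\ge D(t_n)$, $A=\Delta+B$ and $0<w<\varepsilon$. Suppose that $t_m\ge2RA/w$ and that $\omega(k)\ge\varepsilon$ for $m<k\le n$. Then*
$$\sum_{k=m}^{n-1}\sum_{i\in I}u_i(k)\le\Big(\kappa-\frac1A\log\frac\varepsilon w\Big)(t_n-t_m)+L+\frac{2R}{w}.$$

The proof uses two lemmas. The first expands an iterate as an average of earlier values of $F$ and applies nonexpansivity between two times on the same trajectory. This device comes from the analysis of (1) in [2, 6]. Maximizing over two times with a penalty, as in $\Phi_v$, resembles the doubling of variables used for viscosity solutions.

**Lemma 2.3.** *Let $\Delta\ge D(t_n)$, $A=\Delta+B$ and $vt_n\ge2R$. For all $i$ and $s\le n$,*
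$$|F_i(X^i(n))-X_i(s)|+\eta(n)+\eta(s)+vt_s\le\Phi_v(n)+vA .$$

*Proof.* For $0\le k<s$ put $Z_k=F_i(X^i(k))$ and $\pi_k=a_i(k)e^{-H_i(k+1,s)}$. Put also $Z_{-1}=X_i(0)$ and $\pi_{-1}=e^{-H_i(0,s)}$. Then $\sum_{k\le l}\pi_k=e^{-H_i(l+1,s)}$ for $-1\le l<s$. In particular, the $\pi_k$ sum to 1. With $k^+=\max(k,0)$, iteration of (2) gives
$$\Big|X_i(s)-\sum_k\pi_kZ_k\Big|\le\sum_{l=0}^{s-1}e^{-H_i(l+1,s)}\|\xi(l)\|=\sum_k\pi_k\big(\eta(k^+)-\eta(s)\big). \tag{12}$$

We claim that for $-1\le k<s$,
$$|F_i(X^i(n))-Z_k|+\eta(n)+\eta(k^+)\le\Phi_v(n)-v(t_{k^+}-\Delta). \tag{13}$$
For $k=-1$, the left side is at most $2R\le vt_n\le\Phi_v(n)$ by (8), and $t_0=0$. For $k\ge0$, nonexpansivity gives a $j$ with
$$|F_i(X^i(n))-Z_k|\le|X_j(n')-X_j(k')|,\qquad n'=n-\tau_{ij}(n),\quad k'=k-\tau_{ij}(k).$$
Here $\eta(n)\le\eta(n')$, $\eta(k)\le\eta(k')$ and $\min(t_{n'},t_{k'})\ge t_k-\Delta$. So (13) follows from the definition of $\Phi_v(n)$.

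By (12) and (13), the expression in the lemma is at most $\Phi_v(n)+v\Delta+v\sum_k\pi_k(t_s-t_{k^+})$. Finally, by (B1) and $\alpha\le1$,
$$\sum_k\pi_k(t_s-t_{k^+})=\sum_{l=0}^{s-1}(t_{l+1}-t_l)e^{-H_i(l+1,s)}\le e^{2L}\int_0^{t_s}e^{-\alpha(t_s-t)}dt\le B.\qquad\square$$

**Lemma 2.4.** *Let $\Delta\ge D(t_{n+1})$, $A=\Delta+B$, $vt_n\ge2R$ and $vA<\omega(n+1)$. Then*
$$\Phi_v(n+1)-\Phi_v(n)\le\sum_{i\in I}\int_{J_i(n)}1\{x\le vA\}\,dx .$$

*Proof.* We may suppose that the left side is positive. A pair of indices realizing $\omega(n+1)$ shows that
$$\Phi_v(n+1)\ge\omega(n+1)+2\eta(n+1)+v(t_{n+1}-A)>2\eta(n+1)+vt_{n+1}.$$
So the maximum defining $\Phi_v(n+1)$ is not attained at $(n+1,n+1)$. It is therefore attained at a pair $(s,n+1)$ with $s\le n$. Choose $i$ and $\zeta=\pm1$ with $\|X(n+1)-X(s)\|=\zeta(X_i(n+1)-X_i(s))$, and write $a=a_i(n)$, $g=g_i(n)$. By (2),
$$\Phi_v(n+1)\le\zeta\big(X_i(n)+ag-X_i(s)\big)+\eta(n)+\eta(s)+vt_s .$$
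The right side is at most $\Phi_v(n)+a\zeta g$, which forces $\zeta g=|g|$. Also $X_i(n)+ag=F_i(X^i(n))-(1-a)g$. By Lemma 2.3, the right side is thus at most $\Phi_v(n)+vA-(1-a)|g|$ as well. Hence
$$0<\Phi_v(n+1)-\Phi_v(n)\le\min\{a|g|,\ vA-(1-a)|g|\}.$$
This minimum is the length of $J_i(n)\cap[0,vA]$. □

*Proof of Theorem* 2.1. For $w<y<\varepsilon$, Lemma 2.4 applies with $v=y/A$ at each of the steps $m,\dots,n-1$. Summing and using (9), we get
$$\frac yA(t_n-t_m)-2R\le\sum_{k=m}^{n-1}\sum_i\int_{J_i(k)}1\{x\le y\}\,dx .$$
Multiply by $y^{-2}$ and integrate over $(w,\varepsilon)$. Since $\int_w^\varepsilon1\{x\le y\}y^{-2}dy\le1/\max(x,w)$, this yields
$$\frac{t_n-t_m}{A}\log\frac\varepsilon w-\frac{2R}{w}\le\sum_{k=m}^{n-1}\sum_i\big(h_i(k)-u_i(k)\big).$$
The upper bound in (B1) completes the proof. □

**Corollary 2.1.** *If $\xi=0$, there is a constant $C=C(\alpha,\kappa,L)$ such that for all $t>0$,*
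$$\min_{n:\,t_n\le t}\|F(X(n))-X(n)\|\le C\,\|X(0)-z\|\,\frac{(1+D(t))\,e^{\kappa D(t)}}{t}.$$

*Proof.* Let $A=D(t)+B$. If $R=0$ or $t<8LA$, use $\|F(X(0))-X(0)\|\le2R$. Otherwise let $t_m$ and $t_n$ be the first and last points of $\{t_k\}$ in $[t/2,t]$, so that $t_n-t_m\ge t/4$. Put $w=4RA/t$ and $\varepsilon=\min_{m<k\le n}\omega(k)$. If $\varepsilon>w$, then Theorem 2.1 and (10) give
$$\log(\varepsilon/w)\le\kappa A+4(LA+t/2)/t\le\kappa A+3.$$
So $\varepsilon\le we^{\kappa A+3}$ in either case. Now apply Lemma 2.2. □

## 3. Proof of Theorem 1.1

Assume (B1) and (B2), and keep the notation of Section 2. Let
$$\rho(t)=\sup\{b(n)\mid t_n\ge t\}.$$
This function is nonincreasing and takes values in $[0,R]$. For part (a), we show that persistent oscillation would make $\rho$ decrease at an average rate of at least a constant times $e^{-\kappa D}/D$. The first step is that a component cannot come very close to a face of a confining cube unless it does much idle work.

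**Lemma 3.1.** *Let $m\le n$, $\Delta\ge D(t_n)$ and $w>0$. Suppose that $b(k)\le c$ whenever $t_k\ge t_m-\Delta$. If $\sum_{k=m}^{n-1}u_i(k)\le U$ and $H_i(m,n)\ge2U+1$, then*
$$|X_i(n)-z_i|+\eta(n)\le c-we^{-U-2}.$$

*Proof.* Fix $\zeta=\pm1$. Write $H=H_i(m,n)$, $g(k)=\zeta g_i(k)$ and
$$\gamma(k)=c-\eta(k)-\zeta(X_i(k)-z_i)\ge0,\qquad m\le k\le n.$$
By (8) and (2), for $m\le k<n$,
$$g(k)\le\gamma(k),\qquad\gamma(k+1)\ge\gamma(k)-a_i(k)g(k). \tag{14}$$

Suppose that $\gamma(k)<w/4$ for all $m\le k\le n$. Since $a_i\le h_i$, the first inequality in (14) gives $\sum a_i(k)g(k)^+\le wH/4$, the sum being over $m\le k<n$. The second then gives $\sum a_i(k)g(k)^-\le w/4+wH/4$. By (10), $H-U\le H/2+1/4$, contrary to $H\ge2U+1$. Hence $\gamma(k_0)\ge w/4$ for some $k_0\in[m,n]$. By (14), $\gamma$ remains positive on $[k_0,n]$.

For $y>0$ let $\psi(y)=\int_y^\infty(1/x-1/w)^+dx$. This function is nonincreasing, $\psi(w/4)<1$, and $\psi(y)\ge\log(w/y)-1$. Let $k_0\le k<n$. If $g(k)\le0$, then $\psi(\gamma(k+1))\le\psi(\gamma(k))$. If $g(k)>0$, then
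$$\psi(\gamma(k+1))-\psi(\gamma(k))\le\int_{\gamma(k)-a_i(k)g(k)}^{\gamma(k)}\Big(\frac1x-\frac1w\Big)^+dx\le u_i(k).$$
The last step uses (11): the integrand is nonincreasing, and the interval of integration is $J_i(k)$ shifted to the right by $\gamma(k)-g(k)\ge0$.

Summing gives $\log(w/\gamma(n))-1\le1+U$. Thus $\gamma(n)\ge we^{-U-2}$ for both signs $\zeta$. □

**Lemma 3.2.** *Suppose that $\omega(n)\ge\varepsilon>0$ whenever $t_n\ge p_0$, where $p_0\ge0$. There are $c_1,\Delta_0>0$ such that, if $p_0\le p\le q$ and $\Delta\ge\max(\Delta_0,D(q))$, then*
$$\rho(p)-\rho(q)\ge c_1(q-p)\frac{e^{-\kappa\Delta}}{\Delta}-Re^{-\sqrt\Delta}. \tag{15}$$

*Proof.* Note that $R\ge\varepsilon/2$. Put $C_0=3+16/\alpha$, $c_1=\varepsilon e^{-\kappa B-2-C_0}/24$, and
$$A=\Delta+B,\quad\sigma=\sqrt A,\quad w=\varepsilon e^{\sigma-\kappa A},\quad T_0=4RA/w,\quad W=A+4\sigma/\alpha .$$
Choose $\Delta_0$ so that $\Delta\ge\Delta_0$ implies
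$$w<\varepsilon,\quad 2R/w\ge L,\quad T_0\ge3A^2,\quad W\le2A,\quad A\le2\Delta,\quad\sigma\ge C_0+1 .$$
Substitution gives $4c_1T_0e^{-\kappa\Delta}/\Delta\le Re^{-\sigma}$. So if $q-p<4T_0$, the right side of (15) is nonpositive. Assume from now on that $q-p\ge4T_0$. Put $p'=p+T_0$, $T=q-p'$ and $T'=T-3A$. Then $T'\ge(q-p)/2$ and $T/T'\le1+1/A$.

*The mean idle work.* Say that step $k$ lies in an interval if $[t_k,t_{k+1}]$ is contained in it. By Theorem 2.1, the idle work of all components over the steps lying in $[p',q]$ is at most
$$\sigma T/A+L+2R/w\le(\sigma T+T_0)/A\le(\sigma+1)T/A .$$
For $t\in[p'+3A,q]$, let $U(t)$ be the idle work of all components over the steps lying in $[t-W,t]$. A given step is counted for a set of $t$ of measure at most $W$. Therefore
$$\frac1{T'}\int_{p'+3A}^qU(t)\,dt\le(\sigma+1)\Big(1+\frac4{\alpha\sigma}\Big)\Big(1+\frac1{\sigma^2}\Big)\le\sigma+C_0. \tag{16}$$

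*The decrease over one window.* Fix $t\in[p'+3A,q]$ with $U(t)\le2\sigma$. Let $m$ be the first index with $t_m\ge t-W$, and let $n$ be any index with $t-L-\Delta\le t_n\le t$. Then $t_n-t_m\ge B-2L+4\sigma/\alpha$. By (B1) and (7),
$$H_i(m,n)\ge4\sigma+1\ge2U(t)+1\qquad(i\in I).$$
Also $t_m-\Delta\ge t-3A$. Lemma 3.1, with $c=\rho(t-3A)$, gives
$$b(n)\le\rho(t-3A)-we^{-U(t)-2}$$
for all these $n$. By Lemma 2.1(ii), applied at time $t-L$, the same bound holds for $\rho(t)$. Consequently
$$\rho(t-3A)-\rho(t)\ge we^{-2}\big(e^{-U(t)}-e^{-2\sigma}\big). \tag{17}$$
This inequality also holds when $U(t)>2\sigma$, since its right side is then negative.

*Integration.* Integrate (17) over $[p'+3A,q]$. The left side gives
$$\int_{p'}^{p'+3A}\rho(t)\,dt-\int_{q-3A}^q\rho(t)\,dt\le3A(\rho(p)-\rho(q)).$$
By Jensen's inequality and (16), the right side gives at least
$$T'we^{-2}\big(e^{-\sigma-C_0}-e^{-2\sigma}\big)\ge\tfrac12T'\varepsilon e^{-\kappa A-2-C_0}.$$
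Since $T'\ge(q-p)/2$ and $A\le2\Delta$, we obtain (15). □

*Proof of Theorem* 1.1(a). We first remove the set $E$. For $n\in E$, replace the delays by zero and add $a_i(n)[F_i(X^i(n))-F_i(X(n))]$ to $\xi_i(n)$. The trajectory is unchanged. By Lemma 2.1(i) the added error is at most $2Ra(n)$, so the errors remain summable. We may thus assume (3) for all $n$.

Condition (4) implies $t-D(t)\to\infty$. Otherwise this nondecreasing function would be bounded, and the integral would be finite. Suppose that $X(n)$ does not converge to a point of $G$. By Lemma 2.2, the hypothesis of Lemma 3.2 then holds for some $\varepsilon$ and $p_0$.

If $D$ is bounded, take $\Delta=\max(\Delta_0,\sup D)$ and let $q\to\infty$ in (15). This contradicts $0\le\rho\le R$.

If $D$ is unbounded, let $q_k=\max\{t\mid D(t)\le k\}$ for large integers $k$. These exist and tend to infinity, since $D$ is nondecreasing and 1-Lipschitz. On $(q_{k-1},q_k]$ we have $D>k-1$. So (4) implies
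$$\sum_k(q_k-q_{k-1})\,e^{-\kappa k}/k=\infty .$$
Apply (15) with $p=q_{k-1}$, $q=q_k$ and $\Delta=k$, and sum over all large $k$. The left sides sum to at most $R$. The right sides sum to $+\infty$, because $\sum e^{-\sqrt k}<\infty$. This contradiction proves (a). □

For part (b) we send a change of sign around a ring of processors, holding it up at each link for as long as (3) permits. As in the classical examples [3, Chapter 7], the oscillation survives because its losses of amplitude are summable. Only one link is delayed at a time, so each component has about $d$ delay periods in which to settle. This produces the factor $d$ in the exponent.

*Proof of Theorem* 1.1(b). Let $\chi(x)=\max(-1,\min(x,1))$ and
$$F(x)=[-\chi(x_d),\chi(x_1),\dots,\chi(x_{d-1})].$$
This map is ∞-nonexpansive and $G=\{0\}$. Finiteness of the integral implies $D(t)\to\infty$.

*The rounds.* Let $n_0$ be large, with $D(t_{n_0})\ge L$. Given $n_k$, put $D_k=D(t_{n_k})$ and let $n_{k+1}$ be the first index with $t_{n_{k+1}}>t_{n_k}+D_k$. Then
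$$D_k<t_{n_{k+1}}-t_{n_k}\le2D_k,\qquad D_k\le D_{k+1}\le3D_k .$$
It follows that
$$\int_{t_{n_k}}^{t_{n_{k+1}}}\frac{e^{-d\alpha D(t)}}{D(t)}\,dt\ge\tfrac13e^{-d\alpha D_{k+1}} .$$
Put $K=e^{2L}$, $\theta_k=2Ke^{-\alpha D_k}$ for $k\ge0$, and $\theta_k=\theta_0$ for $k<0$. The last two displays, and the fact that $xe^{-\alpha x}\to0$ as $x\to\infty$, allow us to choose $n_0$ so large that
$$2\theta_0\le\tfrac14,\qquad2d\sum_{k\ge0}\theta_k^d\le\tfrac14,\qquad4KD_k\theta_{k-l}\le1\quad(k\ge0,\ 1\le l\le d). \tag{18}$$

*The initial point.* Use zero delays before step $n_0$. Each such step is a map $x\mapsto(\mathrm{Id}-\Lambda)x+\Lambda F(x)$, with $\Lambda$ diagonal and its entries in $[0,1)$. This map is onto: for any $y$, the bounded continuous map $x\mapsto(\mathrm{Id}-\Lambda)^{-1}(y-\Lambda F(x))$ has a fixed point by Brouwer's theorem. So we can choose $X(0)$ with $X(n_0)=[1,\dots,1,-1]$. No value from before step $n_0$ will be used afterwards, and the trajectory then stays in $[-1,1]^d$.

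*The delays.* Extend the component index to all integers by $X_{j+d}=-X_j$ and $a_{j+d}=a_j$. In the cube, each $X_j$ relaxes towards the value it reads of $X_{j-1}$. In round $k$, that is, for $n_k\le n<n_{k+1}$, let processor $k+1$ (mod $d$) read the old value $c_k=X_k(n_k)$ of its predecessor. Let all other delays be zero. Then (3) holds, and $\tau_{ii}=0$ because $d\ge2$. Note that $c_0=1$.

*The loss of amplitude.* For $n_k\le n\le n_{k+1}$ put
$$\delta^k_0(n)=0,\qquad\delta^k_1(n)=c_k-X_{k+1}(n),\qquad\delta^k_i(n)=X_{k+i-1}(n)-X_{k+i}(n)\quad(2\le i\le d).$$
During round $k$,
$$\delta_i^k(n+1)=(1-a_{k+i}(n))\,\delta_i^k(n)+a_{k+i-1}(n)\,\delta^k_{i-1}(n),\qquad1\le i\le d. \tag{19}$$
We prove by induction on $k$ that
$$|\delta_i^k(n_k)|\le P_{k,i}:=2\prod_{l=1}^{d-i}\theta_{k-l},\qquad1\le i\le d. \tag{20}$$
For $i=d$ this holds because the trajectory lies in the cube. For $k=0$ and $i<d$, the left side is zero.

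Assume (20) for some $k$, and let
$$M_i=\max_{n_k\le n\le n_{k+1}}e^{\alpha(t_n-t_{n_k})}|\delta_i^k(n)| .$$
By (B1), the product of the factors $1-a_{k+i}(\cdot)$ over the steps $l+1,\dots,n-1$ is at most $Ke^{-\alpha(t_n-t_l)}$. The stepsizes in the round sum to at most $2D_k$. Solving (19) therefore gives
$$M_i\le K(P_{k,i}+2D_kM_{i-1}),\qquad M_0=0.$$
By (18), $4KD_kP_{k,i-1}\le P_{k,i}$ for $2\le i\le d$. Induction on $i$ now gives $M_i\le2KP_{k,i}$. Hence
$$|\delta_i^k(n_{k+1})|\le e^{-\alpha D_k}M_i\le\theta_kP_{k,i}. \tag{21}$$
For $i<d$ we have $\delta_i^{k+1}(n_{k+1})=\delta^k_{i+1}(n_{k+1})$ and $\theta_kP_{k,i+1}=P_{k+1,i}$. This proves (20) for $k+1$.

Finally, (21) with $i=1$ gives
$$|c_{k+1}-c_k|\le\theta_kP_{k,1}\le2\theta_{k-d+1}^d .$$
By (18) these increments sum to at most $1/4$, so $c_k\ge3/4$ for all $k$. Throughout round $k$, (19) and (20) give $|c_k-X_{k+1}(n)|\le P_{k,1}\le2\theta_0\le1/4$. Thus $\|X(n)\|\ge1/2$ for all $n\ge n_0$. □

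*Proof of Corollary* 1.1. By (6), the set $E$ of steps at which (3) fails satisfies $\sum_{n\in E}a(n)<\infty$ a.s. To apply Theorem 1.1(a), it remains to check the lower bound in (B1).

Fix $i$. Let $V_k$ be the indicator that $i$ is updated in the block of steps $kN+1,\dots,kN+N$. The partial sums of
$$\sum_k a(kN+N)\big(V_k-\mathbb E[V_k\mid\mathscr G_{kN}]\big)$$
form an $L^2$-bounded martingale. They are therefore bounded in absolute value by an a.s. finite $M$. By (5),
$$H_i(m,n)\ge\sum a(kN+N)V_k\ge\lambda\sum a(kN+N)-2M,$$
where both sums run over the blocks contained in $[m,n)$. By monotonicity, $Na(kN+N)$ is at least the sum of the stepsizes in the next block. Hence
$$H_i(m,n)\ge\frac\lambda N\Big(\sum_{l=m}^{n-1}a(l)-2N\Big)-2M .$$
Since $\sum a(l)^2<\infty$, the sum on the right differs from $t_n-t_m$ by a bounded amount. So (B1) holds a.s. with $\alpha=\lambda/N$ and a random $L$, and the convergence follows.

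We now check the hypotheses in the setting of [4]. There $Y_n$ moves on an irreducible graph whose nodes form a cover $S$ of $I$, and each allowed transition has conditional probability exceeding some $\delta>0$. This gives (5) with $N=|S|$ and $\lambda=\delta^N$. The stepsizes are nonincreasing and nonsummable, and $\sum a(n)^{1+r}<\infty$ for some $r\in(0,1)$. With $\bar n=\lfloor a(n)^{r-1}\rfloor$, it is assumed that $\bar n=o(n)$ and $a(n-\bar n)=O(a(n))$. Hence $t_n-t_{n-\bar n}=O(a(n)^r)\to0$. The delays have bounded moments of an order $\beta\ge r/(1-r)$, so Markov's inequality gives $P(\tau_{ij}(n)>\bar n)=O(a(n)^r)$. Thus (6) holds with $D\equiv1$, which satisfies (4). □

## 4. Examples

In (i) and (ii), let $d\ge2$ and use one of two schedules. The first updates all components at every step, and has $\kappa=d$. The second updates one component per step in cyclic order, and has $\kappa=1$. Both are balanced when the stepsizes are nonincreasing. We say that convergence is *guaranteed* if it holds for all ∞-nonexpansive maps with a fixed point, all initial points and all delays obeying the stated bound.

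(i) *Constant stepsize.* Let $a(n)=a$ and $h=-\log(1-a)$. Suppose that $\tau_{ij}(n)\le\bar\tau(n)$, where $\bar\tau(n)>0$ and both $\bar\tau(n)$ and $n-\bar\tau(n)$ are nondecreasing. Interpolate $\bar\tau$ linearly and take $D(t)=h\bar\tau(t/h)$. By Theorem 1.1, convergence is guaranteed if and only if
$$\sum_n\frac{(1-a)^{\kappa\bar\tau(n)}}{\bar\tau(n)}=\infty .$$
If $\bar\tau(n)=c\log n$ for large $n$, this says that $c\le1/(\kappa h)$. For the cyclic schedule the criterion does not depend on $d$.

(ii) *Harmonic stepsize.* Let $a(n)=1/(n+2)$, as in the example of [4]. Then $t_n=\log(n+1)$. Let $c>0$ and suppose that, for large $n$,
$$n+1-\tau_{ij}(n)\ge\frac{n+1}{(\log(n+1))^{c}} .$$
This corresponds to $D(t)=c\log t$, so convergence is guaranteed if and only if $c\le1/\kappa$. In particular, $\tau_{ij}(n)/n$ may tend to 1.

(iii) *Heavy-tailed random delays.* Let $a(n)=1/(n+2)$, and let $\{Y_n\}$ satisfy (5). Suppose that all the $\tau_{ij}(n)$ are stochastically dominated by one random variable $\tau$ with $\mathbb E\log(1+\tau)<\infty$. For $D\equiv\log2$, the series in (6) is at most
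$$\sum_n\frac{P(\tau>(n+1)/2)}{n+2}<\infty .$$
By Corollary 1.1, the error-free iterates converge a.s. to a fixed point. The delays need not have a moment of any positive order, and they may depend on one another and on the iterates.
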